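# Minimax Domain Generalization from One Environment under Known Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2023) study data $X=f(Y,Z)+\xi$, where the noise law is known and the relation between the label $Y$ and a latent covariate $Z$ varies across environments. They seek a minimax classifier by identifying $Z$ from several environments. We give two settings in which one environment is enough and $Z$ need not be identified.

In the first, the noise is infinitely divisible, test environments reweight $Z$ within each class by at most $\Gamma$, and classifiers add a fraction $\tau$ of fresh noise to their input. For every mechanism, latent space and input dimension, $V\exp(O(\log^2\Gamma/(\tau\varepsilon^2)))$ examples per class bring the worst-case error within $\varepsilon$ of the best in a class of VC dimension $V$, for a fixed number of labels. For fixed $\tau$ and all $\Gamma$ above a constant, the exponent is optimal up to a constant factor.

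In the second, the noise is Gaussian and the signal $f(Y,Z)\in\mathbb R^d$ obeys an $n$-dimensional lower mass bound with constant $A$. No noise is added, and all classifiers and all latent shifts are allowed. Then $\tilde O(d)\exp(O(n^4\log^5(A/\varepsilon)/\varepsilon))$ examples per class suffice, and $\exp(\Omega(\log^2A/\varepsilon))$ are necessary when $A\ge\varepsilon^{-3}$.

## 1 Introduction

A classifier that relies on a spurious feature can fail when the association between that feature and the label changes. Wang et al. (2023) model this with a fixed mechanism $X=f(Y,Z)+\xi$ and a varying law of $(Y,Z)$. They estimate $Z$ with a variational autoencoder (VAE) and then balance it against $Y$. Their analysis uses exact knowledge of the training distributions, an exponential family prior, sufficiently many label–environment pairs, and a disentanglement condition. It leaves open whether a minimax classifier can be learned from finite data, and what that requires.

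We show that the known noise can replace the additional environments. Suppose that a shape feature misleads the classifier 25% of the time because of noise, while a color feature misleads it 10% of the time because of $Z$. Let $u$ be the probability of error given $(Y,Z)$. The shape classifier has $u\equiv0.25$. The color classifier has $u\approx1$ on a tenth of the latent population and $u\approx0$ elsewhere. Training error, the mean of $u$, favors color. The second moment already favors shape, and higher moments determine the worst case.

The $j$-th moment of $u$ is the probability of misclassifying $j$ independent renderings of the same latent value. Our data contain one rendering of each. We therefore create strongly dependent renderings and extrapolate to independent ones. Arranging the renderings as a Markov chain makes this extrapolation stable in every dimension.

We prove four results.

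1. For infinitely divisible noise and any classifier that injects a little noise, all powers of $u$ can be estimated from single observations, with bounds that depend on neither the mechanism nor the dimension (Theorem 3.1).
2. Every VC class of such classifiers is therefore learnable from one environment against latent shifts of bounded density ratio (Theorem 3.2).
3. For Gaussian noise and signals with a lower mass bound, any generative model of that kind that fits the data closely enough gives nearly the right worst-case error for every classifier. This yields a nearly minimax classifier without noise injection (Theorem 3.4).
4. The exponent in (2) is optimal for a fixed injection level. The exponent in (3) is optimal up to logarithmic factors for fixed $n$ and $A=\varepsilon^{-3}$ (Theorem 4.1).

## 2 Preliminaries

**Problem Setting.** The label is $Y\in\{1,\dots,m\}$, the latent $Z$ takes values in any measurable space, and
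$$X=S+\xi,\qquad S=f(Y,Z)\in\mathbb R^d,$$
with $\xi$ independent of $(Y,Z)$. The measurable map $f$ is unknown. Let $G_y$ be the training law of the signal $S$ given $Y=y$. We observe $N$ independent examples of each class. Test environments keep $f$ and the noise law, and change $p(Y)$ and $p(Z\mid Y)$.

**Assumption 2.1.** The noise law is known and infinitely divisible. That is, it equals $\mu_1$ for a weakly continuous family of probability laws with $\mu_0=\delta_0$ and $\mu_t*\mu_{t'}=\mu_{t+t'}$.

Gaussian, Laplace, logistic and Student noise qualify. In the Gaussian case we whiten, so that $\mu_t=N(0,tI)$. Write $P_tg(s)=\int g(s+x)\,\mu_t(dx)$. The letters $c,C$ denote positive absolute constants that may change between uses.

**Worst-Case Risk.** Let $\ell_{h,y}(x)$ be the probability that a possibly randomized classifier $h$ does not output $y$ at $x$. Running $h$ with *injection* $\tau\in[0,1]$ means applying it to $X+\zeta$ for fresh $\zeta\sim\mu_\tau$. Its error at signal $s$ of class $y$ is $P_{1+\tau}\ell_{h,y}(s)$.

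**Definition 2.2.** With $Q$ ranging over probability measures, put
$$R^\tau_\Gamma(h)=\max_y\ \sup_{Q\le\Gamma G_y}\int P_{1+\tau}\ell_{h,y}\,dQ,\qquad R^\tau_\infty(h)=\sup_\Gamma R^\tau_\Gamma(h).$$

Thus $R^\tau_\Gamma$ is the largest error over environments with arbitrary $p^e(Y)$ and $p^e(Z\mid Y)\le\Gamma p(Z\mid Y)$. These include every latent subgroup that makes up at least $1/\Gamma$ of a class. For Gaussian noise, continuity gives
$$R^0_\infty(h)=\max_y\ \sup_{s\in\operatorname{supp}G_y}P_1\ell_{h,y}(s).$$
This is the worst-case error over the whole environment family $\mathcal F$ of Wang et al. (2023).

Only $Z$ is reweighted here. If the noise could be reweighted too, the risk would be the minimum of 1 and $\Gamma$ times the largest class error. It would then favor the same spurious features as training error does (Hu et al., 2018).

## 3 Method

We first estimate worst-case risk without any generative model. We then use the same construction to justify fitting one. Proofs are in Appendix A.

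### 3.1 Replicated mini-batch sampling

Fix $\tau\in(0,1]$, an integer $j\ge1$, and $\rho\in[1-\frac{\tau}{2j},1]$. For each integer interval $I=[a,b]\subseteq[1,j]$, set
$$q_I=\rho^{\,b-a}(1-\rho)^{\mathbf 1\{a>1\}+\mathbf 1\{b<j\}},\qquad t_I=(1+\tau)q_I-\mathbf 1\{I=[1,j]\}.$$
Every $t_I$ is nonnegative, because $(1+\tau)\rho^{j-1}\ge(1+\tau)(1-\tau/2)\ge1$. Draw independent $\zeta_I\sim\mu_{t_I}$. The **$(j,\rho)$-batch** of an example $X$ is
$$X^{(r)}=X+\sum_{I\ni r}\zeta_I,\qquad r=1,\dots,j.$$
Pieces of noise are gradually replaced along the batch. The example's own noise, which we cannot remove, serves as part of the piece that is never replaced.

**Theorem 3.1.** Let $\tau\in(0,1]$, $k\ge1$ and $\eta\in(0,\frac12]$. There are at most $C(k/\tau)\log(1/\eta)$ explicit nodes $\rho_i\in[1-\frac{\tau}{2k},1)$ and real weights $w_i$, depending only on $(k,\tau,\eta)$, such that $\sum_i|w_i|\le\eta^{-Ck/\tau}$ and
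$$\Big|\sum_iw_i\,\mathbb E_{\rho_i}\Big[\prod_{r=1}^jg(X^{(r)})\ \Big|\ S=s\Big]-\big(P_{1+\tau}g(s)\big)^j\Big|\le\eta .$$
This holds for every $d$, every noise satisfying Assumption 2.1, every Borel $g:\mathbb R^d\to[-1,1]$, every $s\in\mathbb R^d$ and every $1\le j\le k$.

To pass from moments to risk, we use the formula of Rockafellar and Uryasev (2000). For $0\le u\le1$,
$$\sup_{Q\le\Gamma G}\int u\,dQ=\min_{b\in\mathbb R}\Big\{b+\Gamma\int(u-b)_+\,dG\Big\},\tag{1}$$
and the minimum is attained in $[0,1]$. Lemma A.2 approximates $(u-b)_+$ by polynomials $p_b(u)=\sum_{j\le k}c_{b,j}u^j$ with $k=O(\log\Gamma/\varepsilon)$.

> **Algorithm 1: Worst-case risk from replicated mini-batches.**
>
> **Input:** $N$ examples per class, and $\Gamma,\tau,\varepsilon$.
>
> 1. Take $k$ and $p_b$ from Lemma A.2. Take $\rho_i,w_i$ from Theorem 3.1 with $\eta=\varepsilon/(6\Gamma\,14^k)$.
> 2. For every example, every $i$ and every $j\le k$, independently draw a $(j,\rho_i)$-batch.
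> 3. Let $\hat a_{y,j,i}(h)$ be the fraction of these batches of class $y$ in which $h$ misclassifies all $j$ members.
> 4. Set $\hat m_{y,0}=1$ and $\hat m_{y,j}(h)=\sum_iw_i\,\hat a_{y,j,i}(h)$.
>
> **Output:** $\hat R(h)=\max_y\inf_{0\le b\le2}\big\{b+\Gamma\sum_jc_{b,j}\hat m_{y,j}(h)\big\}$.

Let $\mathcal H$ be a class of deterministic classifiers, with the usual measurability conventions. Suppose that for each $y$ the sets $\{h\ne y\}$ have VC dimension at most $V$, where $V\ge1$.

**Theorem 3.2.** Under Assumption 2.1, let $\Gamma\ge2$, $\tau\in(0,1]$ and $\varepsilon,\delta\in(0,\frac12]$. Suppose that
$$N\ge\Big(V+\log\frac m\delta\Big)\exp\Big(\frac{C\log^2\Gamma}{\tau\varepsilon^2}\Big).$$
Then, for every mechanism and every latent distribution, with probability at least $1-\delta$,
$$R^\tau_\Gamma(h)-\varepsilon\le\hat R(h)\le R^\tau_\Gamma(h)+3\varepsilon\quad\text{for all }h\in\mathcal H.$$
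On this event, any minimizer $\hat h$ of $\hat R$ satisfies $R^\tau_\Gamma(\hat h)\le\inf_{h\in\mathcal H}R^\tau_\Gamma(h)+4\varepsilon$.

Under these hypotheses, no sample size suffices to estimate even the law of $X$ uniformly in total variation. Worst-case risk is nevertheless estimable, using only evaluations of the classifier.

Applied to a finite list of classifiers and held-out data, the theorem gives a model selection rule, which Wang et al. list as missing from their method. For standard Gaussian noise, Pinsker's inequality gives $|R^\tau_\Gamma-R^0_\Gamma|\le\tau\sqrt d$. Taking $\tau=\varepsilon/\sqrt d$ therefore covers classifiers without injection, with exponent $O(\sqrt d\log^2\Gamma/\varepsilon^3)$.

### 3.2 Minimax learning from an unidentified generative model

We now allow all classifiers and all shifts, with no injection. The training environment must then visit every part of the signal set.

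**Assumption 3.3.** The noise is $N(0,I)$. For known $n\ge1$ and $A\ge2$, each $G_y$ is *$(n,A)$-regular*: every closed ball of radius $r\le1$ centered in $\operatorname{supp}G_y$ has $G_y$-mass at least $(r/A)^n$.

For example, suppose that $Z\in[0,1]^n$ has conditional densities at least $\kappa$, and each $f(y,\cdot)$ is $K$-Lipschitz with $K\ge2$. Then one can take $A=K\sqrt n\,\kappa^{-1/n}$.

**Theorem 3.4.** Under Assumption 3.3, let $\varepsilon,\delta\in(0,\frac12]$ and $L=\log(A/\varepsilon)$.

1. Let $G'_1,\dots,G'_m$ be any $(n,A)$-regular laws such that, for all $y$,
$$\|(G_y-G'_y)*\mu_1\|_1\le\exp(-Cn^3L^5/\varepsilon).$$
Then, for every randomized classifier, the values of $R^0_\infty$ in the two models differ by at most $\varepsilon$.
2. There is a learner that uses
$$N\le d\,\log^C(2dm/\delta)\,\exp(Cn^4L^5/\varepsilon)$$
examples per class and, with probability at least $1-\delta$, returns $\hat h$ with $R^0_\infty(\hat h)\le\inf_hR^0_\infty(h)+3\varepsilon$. The infimum is over all randomized classifiers.

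The learner fits any regular latent model and then minimizes worst-case error inside that model. It never needs to know whether the fitted latent variable corresponds to $Z$, or how latent values correspond across labels.

## 4 Lower Bounds

The exponential dependence on accuracy is already unavoidable for two classes on the line.

**Theorem 4.1.** There are absolute constants $c,\varepsilon_0>0$ and $\Gamma_0$ such that the following hold for $\varepsilon\le\varepsilon_0$, $d=1$, $m=2$ and standard Gaussian noise. Learners may output any randomized classifier.

(a) Let $\Gamma\ge\Gamma_0$ and $\tau\in[0,1]$. There is a class $\mathcal H$ with $V=1$ such that attaining $R^\tau_\Gamma(\hat h)\le\inf_{\mathcal H}R^\tau_\Gamma+\varepsilon$ with probability at least $3/4$ in every model requires
$$N\ge\exp(c\log^2\Gamma/\varepsilon^2).$$

(b) Let $A\ge\varepsilon^{-3}$. Attaining $R^0_\infty(\hat h)\le\inf_hR^0_\infty+\varepsilon$ with probability at least $3/4$ in every $(1,A)$-regular model requires
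$$N\ge\exp(c\log^2A/\varepsilon).$$

For fixed $\tau>0$, $V$ and $m$, the logarithm of the optimal sample size in Theorem 3.2 is thus $\Theta(\log^2\Gamma/\varepsilon^2)$. Allowing arbitrary dimensions, mechanisms and infinitely divisible noise raises this logarithm by only a constant factor over the one-dimensional Gaussian problem.

## 5 Related Work

Guarantees for domain generalization usually rely on several environments (Arjovsky et al., 2019; Rosenfeld et al., 2021; Wang et al., 2023), sometimes together with proxies (Rahiminasab et al., 2026). Data balancing usually uses an observed attribute, and its success depends on the causal graph (Schrouff et al., 2024). Lin et al. (2022) show that one distribution cannot distinguish invariant from spurious features without further structure. Our further structure is the known noise.

Duchi et al. (2023) and Li et al. (2021) study worst-case subpopulations defined by an observed variable. Their methods estimate or constrain the conditional risk as a function of that variable, or use replicated observations. Tian et al. (2017) recover a population of success probabilities from moments when replicates are given. We observe neither the variable nor replicates.

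Logarithmic rates are familiar in Gaussian deconvolution (Fan, 1991). In fixed dimension and under moment bounds, Wasserstein deconvolution (Dedecker and Michel, 2013) already gives an exponent of order $\varepsilon^{-2}$ for fixed $\Gamma$. Support estimation (Genovese et al., 2012; Capitao-Miniconi et al., 2023) similarly applies to $R^0_\infty$, with an exponent near $\varepsilon^{-1}$ for fixed dimension and bounded support. These routes estimate the signal law or its support, and their constants depend on the dimension and the size of the signal. Theorem 3.2 depends on neither, and Theorem 3.4 keeps $d$ out of the exponent.

Several ingredients are borrowed:

- Adding noise and extrapolating back is the idea of SIMEX (Cook and Stefanski, 1994).
- Data fission (Leiner et al., 2023) makes independent Gaussian copies of an observation, but $j$ such copies each have $j$ times the noise variance.
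- Extrapolation of bounded analytic functions is used in population recovery (Moitra and Saks, 2013), and the interpolation formula of Lemma A.1 is classical.
- Our lower bounds use the duality between polynomial approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011).

To our knowledge, the chain construction and the dimension-free conclusion of Theorem 3.1 are new.

## 6 Conclusion

Known additive noise separates errors caused by chance from errors caused by a latent covariate. With infinitely divisible noise and a little injection, this makes every VC class learnable against bounded latent shifts from one environment. With Gaussian noise and regular signals, it makes the unrestricted minimax classifier learnable. Neither result identifies the covariate, and both have an exponential cost in accuracy that cannot be avoided.

## A Proofs

We use one standard fact throughout. If a polynomial $\sum_{j\le k}c_jv^j$ is bounded by 1 on $[0,1]$ or on $[-1,0]$, then
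$$\sum_j|c_j|\le14^k.\tag{2}$$
Indeed, Bernstein's growth inequality bounds it by $7^k$ on the unit circle, and Cauchy's estimate bounds each coefficient by the same number.

### A.1 Replicated mini-batch sampling

#### A.1.1 Proof for Theorem 3.1

**Lemma A.1.** Let $a,\eta\in(0,\frac12]$, $M=\lceil\frac2a\log\frac1\eta\rceil$, and $\rho_i=1-\frac a2-\frac{ia}{2M}$ for $1\le i\le M$. There are real $w_i$ with $\sum_i|w_i|\le\eta^{-C/a}$ such that every entire function $F$ satisfies
$$\Big|F(0)-\sum_iw_iF(\rho_i)\Big|\le\eta\max_{|\rho|=1}|F(\rho)|.$$

*Proof.* Let
$$\mathcal B(\rho)=\prod_i\frac{\rho-\rho_i}{1-\rho_i\rho},\qquad w_i=-\frac{\mathcal B(0)}{\rho_i\mathcal B'(\rho_i)}.$$
The residue theorem gives
$$F(0)-\sum_iw_iF(\rho_i)=\frac{\mathcal B(0)}{2\pi\mathrm i}\oint_{|\rho|=1}\frac{F(\rho)}{\rho\,\mathcal B(\rho)}\,d\rho .$$
On the circle $|\mathcal B|=1$, and $|\mathcal B(0)|\le(1-a/2)^M\le\eta$. This proves the error bound.

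For the weights, use $|\mathcal B(0)/\rho_i|\le1$, $1-\rho_i\rho_l\le2a$ and $|\rho_i-\rho_l|=|i-l|a/(2M)$:
$$\sum_i|w_i|\le\sum_i\frac{(4M)^{M-1}}{(i-1)!\,(M-i)!}=\frac{(8M)^{M-1}}{(M-1)!}\le(8e)^M.\qquad\square$$

Take these nodes and weights with $a=\tau/(2k)$, and fix $s$, $g$ and $j$.

**Step I: a finite chain.** Consider $K$ slots, each holding an independent draw from $\mu_{(1+\tau)/K}$. At each of $j-1$ transitions, every slot is independently kept with probability $\rho$ and otherwise redrawn. Let $\Sigma_r$ be the sum of the slots at time $r$. Each $\Sigma_r$ has law $\mu_{1+\tau}$.

On the complex $L^2$ space of the slots, the transition operator is
$$T_\rho=\big(\mathsf E+\rho(\mathrm{Id}-\mathsf E)\big)^{\otimes K},$$
where $\mathsf E$ is expectation over one slot. Since $\mathsf E$ is an orthogonal projection, this formula defines a contraction for every complex $\rho$ with $|\rho|\le1$.

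Let $\mathsf M$ be multiplication by $g(s+\text{sum of the slots})$, which is also a contraction. Define
$$F_K(\rho)=\mathbb E\big[\mathsf M(T_\rho\mathsf M)^{j-1}1\big].$$
This polynomial is bounded by 1 on the unit disc. For $\rho\in[0,1]$ it equals $\mathbb E\prod_rg(s+\Sigma_r)$. In particular $F_K(0)=(P_{1+\tau}g(s))^j$. By Lemma A.1,
$$\Big|\sum_iw_iF_K(\rho_i)-\big(P_{1+\tau}g(s)\big)^j\Big|\le\eta.\tag{3}$$

**Step II: the limit.** A given slot holds a value whose lifetime is exactly the interval $I$ with probability $q_I$. Let $K_I$ count the slots that do. Conditionally on the pattern of redraws,
$$\Sigma_r=\sum_{I\ni r}\zeta'_I,\qquad\text{with independent }\zeta'_I\sim\mu_{(1+\tau)K_I/K}.$$
As $K\to\infty$, $K_I/K\to q_I$ in probability. Hence $(\Sigma_r)_r$ converges in law to the same sums with $\zeta'_I\sim\mu_{(1+\tau)q_I}$. The limit is the law of $(X^{(r)}-S)_r$, because $\xi+\zeta_{[1,j]}\sim\mu_{(1+\tau)q_{[1,j]}}$.

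For continuous $g$, we may therefore pass to the limit in (3). For Borel $g$, approximate $g(s+\cdot)$ in $L^1(\mu_{1+\tau})$ by continuous functions bounded by 1. All marginals equal $\mu_{1+\tau}$, so each expected product changes by at most $j$ times the approximation error. $\square$

#### A.1.2 Proof for Theorem 3.2

**Lemma A.2.** Let $q=\lceil\log\Gamma\rceil+1$ and $k=\lceil8q/\varepsilon\rceil$. For each $b\ge0$ there is a polynomial $p_b$ of degree at most $k$ such that, on $[0,1]$,
$$(u-b)_+\le p_b(u)\le(u-b+\varepsilon)_++\varepsilon/\Gamma.$$

*Proof.* Let $W$ have density proportional to $(\sin x/x)^{2q}$. Its characteristic function vanishes outside $[-2q,2q]$. The normalizing integral is at least $2(\sin1)^{2q}$. Since $q\ge2$,
$$\mathbb E\big[|W|;\,|W|>4\big]\le\int_4^\infty x\,(x\sin1)^{-2q}\,dx\le8\cdot11^{-q}\le1/\Gamma.$$

Write $u=(1+\cos\theta)/2$ and $\tilde u=(1+\cos(\theta+\varepsilon W/4))/2$. Set
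$$p_b(u)=\mathbb E(\tilde u-b+\varepsilon/2)_++\varepsilon/(2\Gamma).$$
As a function of $\theta$, this is continuous, even and periodic, with no Fourier coefficient beyond order $k$. It is therefore a polynomial in $u$ of degree at most $k$.

Let $D=(|\tilde u-u|-\varepsilon/2)_+$. From $|\tilde u-u|\le\varepsilon|W|/8$ we get $\mathbb ED\le\varepsilon/(2\Gamma)$. Now take expectations in
$$(u-b)_+-D\le(\tilde u-b+\varepsilon/2)_+\le(u-b+\varepsilon)_++D.\qquad\square$$

**Step I: exact moments.** Let $u=P_{1+\tau}\ell_{h,y}$. By (1) and Lemma A.2,
$$R^\tau_\Gamma(h)\le\max_y\inf_{0\le b\le2}\Big\{b+\Gamma\int p_b(u)\,dG_y\Big\}\le R^\tau_\Gamma(h)+2\varepsilon.$$
For the upper bound, take $b$ to be $\varepsilon$ plus a minimizer in (1).

Since $|p_b|\le3$ on $[0,1]$, (2) gives $\sum_j|c_{b,j}|\le3\cdot14^k$. An error of at most $2\eta$ in each moment thus changes the middle expression by at most $\varepsilon$.

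**Step II: estimated moments.** By Theorem 3.1, $\hat m_{y,j}(h)$ has bias at most $\eta$ as an estimate of $\int u^j\,dG_y$. Since $\log(1/\eta)\le Ck$, there are at most $Ck^2/\tau$ nodes, and $\|w\|_1\le\exp(Ck^2/\tau)$. It remains to show that every $\hat a_{y,j,i}(h)$ is within $\eta/\|w\|_1$ of its mean.

Suppose that the events "$h$ misclassifies all $j$ members" shatter $D\ge V$ batches. Sauer's lemma gives $2^D\le(eDk/V)^V$. These events therefore have VC dimension at most $V'=CV\log(2k)$.

The VC inequality bounds their uniform deviation by $C\sqrt{(V'+\log(1/\delta'))/N}$ with probability $1-\delta'$. A union bound over $(y,j,i)$ shows that $N\ge(V+\log(m/\delta))\exp(Ck^2/\tau)$ suffices. Finally, $k\le C\log\Gamma/\varepsilon$. $\square$

### A.2 Minimax learning

#### A.2.1 Proof for Theorem 3.4

The first lemma shows that, on a finite set of signals, the error rate of any classifier is close to a function to which Theorem 3.1 applies.

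**Lemma A.3.** Let the noise be standard Gaussian, let $T\subset\mathbb R^d$ have $J$ points, and let $q\ge1$ be an integer. Put $\tau=c/(q(q+\log J))$. For every Borel $\ell$ with $|\ell|\le1$ there is a Borel $g$ with $|g|\le8^q$ and
$$|P_{1+\tau}g-P_1\ell|\le2^{-q}\quad\text{on }T.$$

*Proof.* **Step I: duality.** The vectors $P_{1+\tau}g|_T+e$, with $|g|\le8^q$ and $\|e\|_\infty\le2^{-q}$, form a compact convex subset of $\mathbb R^T$. By separation, it suffices to prove
$$\|\nu*\mu_1\|_1\le8^q\|\nu*\mu_{1+\tau}\|_1+2^{-q}\tag{4}$$
for every signed measure $\nu$ on $T$ of total variation 1. We may assume $\|\nu*\mu_{1+\tau}\|_1\le8^{-q}$, since otherwise (4) is trivial.

For $t\in[1,2]$, identify measures with their densities and define
$$p_t=|\nu|*\mu_t,\qquad\psi_t=\frac{\nu*\mu_t}{p_t},\qquad\Xi(t)=\int\psi_t^2\,p_t.$$
Then $|\psi_t|\le1$, $\Xi(1+\tau)\le8^{-q}$, and $\|\nu*\mu_1\|_1\le\Xi(1)^{1/2}$. Also $\Xi>0$, because $\nu\ne0$. The heat equation and integration by parts give
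$$\Xi'(t)=-\int|\nabla\psi_t|^2p_t.$$

**Step II: high derivatives.** Let $S\sim|\nu|$ and $X_t=S+\sqrt t\,\xi$. Draw $S'$ independently from the posterior of $S$ given $X_t$. Writing $\mathbb E_x$ for posterior expectation at $x$,
$$\psi_t(x+tv)=\frac{\mathbb E_x[\operatorname{sign}\nu(S')\,e^{v\cdot S'}]}{\mathbb E_x[e^{v\cdot S'}]}.$$
Hence $t^qD^q\psi_t(x)$ is the joint cumulant of $\operatorname{sign}\nu(S')$ and $q$ copies of $S'$. It is unchanged if a constant $s$ is subtracted from $S'$.

In the moment–cumulant formula, the absolute coefficients sum to at most $(q+1)^{q+1}$. Each term has Hilbert–Schmidt norm at most $\mathbb E_x|S'-s|^q$, by Jensen's inequality. Taking $s=S$ gives
$$\mathbb E\|t^qD^q\psi_t(X_t)\|_{\rm HS}^2\le(q+1)^{2q+2}\,\mathbb E|S'-S|^{2q}.$$

Let $\pi_a=|\nu|(\{a\})$ and let $\phi_a$ be the density of $N(a,tI)$. Since $p_t\ge\sqrt{\pi_a\phi_a\pi_b\phi_b}$,
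$$\Pr(S=a,\,S'=b)=\int\frac{\pi_a\phi_a\pi_b\phi_b}{p_t}\le\sqrt{\pi_a\pi_b}\;e^{-|a-b|^2/16}.$$
So $\mathbb E e^{|S-S'|^2/16}\le J$. This implies $\mathbb E(|S-S'|^2/16-\log J)_+^q\le q!$, and therefore
$$\big(\mathbb E|S-S'|^{2q}\big)^{1/q}\le16(q+\log J).$$

**Step III: interpolation.** Expand $\xi\mapsto\psi_t(S+\sqrt t\,\xi)$ in Hermite polynomials. Let $a_l$ be the squared norm of its degree-$l$ part, averaged over $S$. Then
$$\sum_la_l=\Xi,\qquad\sum_ll\,a_l=-t\,\Xi',$$
$$\sum_ll(l-1)\cdots(l-q+1)\,a_l=t^q\,\mathbb E\|D^q\psi_t(X_t)\|^2_{\rm HS}.$$
We have $l^q\le2^ql(l-1)\cdots(l-q+1)+(2q)^q$. Step II thus gives $(\sum_ll^qa_l)^{1/q}\le Cq^2(q+\log J)$. By Hölder's inequality,
$$-\Xi'\le Cq^2(q+\log J)\,\Xi^{1-1/q}.$$

It follows that $\Xi^{1/q}$ is $Cq(q+\log J)$-Lipschitz on $[1,2]$. For small enough $c$, we get $\Xi(1)^{1/q}\le\frac18+\frac18$. Hence $\|\nu*\mu_1\|_1\le2^{-q}$, which proves (4). $\square$

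**Part 1.** Fix regular laws $G,G'$ and a Borel $\ell$ with values in $[0,1]$. Put $u=P_1\ell$ and $b=\sup_{\operatorname{supp}G'}u$. Suppose that $u(s_0)>b+\varepsilon$ at some $s_0\in\operatorname{supp}G$. We show that $\|(G-G')*\mu_1\|_1\ge\exp(-Cn^3L^5/\varepsilon)$. By symmetry, this proves part 1 after enlarging $C$.

Two elementary facts are needed. By packing, the support of a regular law has an $r$-net of size at most $(2A/r)^n$ for $r\le1$. Also, $P_tg$ is $\|g\|_\infty$-Lipschitz for $t\ge1$.

Set $q=\lceil\log_2(16/\varepsilon)\rceil$, $B=8^q$ and $r=\varepsilon/(32B)$. Apply Lemma A.3 to the union of $r$-nets of the two supports, for which $\log J\le CnL$. We obtain $v=P_{1+\tau}g$ with $|g|\le B$ and $1/\tau\le CnL^2$. On both supports,
$$|u-v|\le2^{-q}+(B+1)r\le\varepsilon/8.$$

Thus $v\ge-1$ on both supports, and $v\le b+\varepsilon/8$ on $\operatorname{supp}G'$. At points of $\operatorname{supp}G$ within $\varepsilon/4$ of $s_0$, we have $v\ge b+5\varepsilon/8$. These points have $G$-mass at least $\kappa=(\varepsilon/(4A))^n$.

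Let $p(v)=\sum_jc_jv^j$ be the degree-$k$ Chebyshev polynomial rescaled to $[-1,b+\varepsilon/8]$. It is bounded by 1 on that interval and is at least 1 to its right. Beyond $b+5\varepsilon/8$ it is at least $\frac12e^{k\sqrt\varepsilon/2}$. Choose $k\le CnL/\sqrt\varepsilon$ so that this last bound is at least $4/\kappa$. Then
$$\int p(v)\,dG\ge3,\qquad\int p(v)\,dG'\le1.$$

Apply Theorem 3.1 to $g/B$ with $\eta=\frac12(14B)^{-k}$. Define
$$\Phi(x)=c_0+\sum_{j=1}^kc_j\sum_iw_i\,\mathbb E_{\rho_i}\Big[\prod_{l=1}^jg(X^{(l)})\ \Big|\ X=x\Big].$$
By (2), $|P_1\Phi-p(v)|\le\frac12$ everywhere, and
$$\log\|\Phi\|_\infty\le Ck^2\log B/\tau\le Cn^3L^5/\varepsilon.$$
Therefore
$$1\le\int P_1\Phi\,d(G-G')\le\|\Phi\|_\infty\,\|(G-G')*\mu_1\|_1,$$
as required.

**Part 2.** We use the following theorem of Ashtiani et al. (2020). From $\tilde O(Jd/\gamma^2)$ samples of any density on $\mathbb R^d$, one can estimate it, with probability $1-\delta$, to $L^1$ error at most $\gamma+C\Delta$. Here $\Delta$ is its $L^1$ distance from mixtures of $J$ axis-aligned Gaussians, and $\tilde O$ hides a fixed power of $\log(Jd/(\gamma\delta))$.

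Let $\gamma$ be the tolerance in part 1. Rounding the signal to a $c\gamma$-net shows that $G_y*\mu_1$ is within $c\gamma$ of such a mixture, with $J\le(CA/\gamma)^n$. With the stated $N$, we can therefore estimate all $m$ densities to error $\gamma/2$, with probability $1-\delta$.

Choose any regular $G'_y$ whose convolution with $\mu_1$ is within $\gamma/2$ of the estimate. One exists on this event, since $G_y$ qualifies. Output an $\varepsilon$-minimizer of $R^0_\infty$ in the fitted model. By part 1, its true excess risk is at most $3\varepsilon$. $\square$

### A.3 Lower bounds

#### A.3.1 Proof for Theorem 4.1

We treat both parts together, with $\tau=0$ in (b). Let $t=C_0\varepsilon\le\frac12$. The absolute constants $\eta\in(0,1)$ and $C_0$ are fixed in Step IV. Unsubscripted constants in Steps I, II and IV do not depend on them.

**Step I: quadrature.** For each $k\ge1$, we find a signed measure $\lambda$ on $[-1,1]$ with $\int p\,d\lambda=p(t)$ for all polynomials of degree at most $k$, and with the following bounds:

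- in case (a), $\|\lambda\|\le e^{C_\eta(1+kt)}$ and $\int v_+\,d|\lambda|\le\eta t$;
- in case (b), $\|\lambda\|\le e^{2k\sqrt t}$ and $\lambda$ is supported on $[-1,0]$.

Note that $\|\lambda\|\ge1$.

For (b), Chebyshev's growth bound gives $|p(t)|\le e^{2k\sqrt t}\sup_{[-1,0]}|p|$. The Hahn–Banach and Riesz theorems supply $\lambda$.

For (a), suppose that $|p(v)|\le\beta+v_+/t$ on $[-1,1]$, where $\beta\le1$. Put $F(x)=p(\sin x)$. On the real line, $|F(x)|\le2|x+\mathrm it|/t$. The function $e^{\mathrm ikx}F(x)/(x+\mathrm it)$ is bounded and analytic in the upper half-plane, so it is bounded there by $2/t$. A symmetric bound holds in the lower half-plane.

With $x_0=\arcsin t\le2t$, it follows that $|F(x_0-2x_0\rho)|\le14e^{4kt}$ for $|\rho|\le1$. For $\rho\in[\frac12,1]$, the same quantity is at most $\beta$. Apply Lemma A.1 with $a=\frac12$ and accuracy $\eta'=\eta e^{-4kt}/28$:
$$|p(t)|\le\eta/2+\beta(\eta')^{-C}.$$
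Choose $\beta=\eta(\eta')^C/2$, so that $|p(t)|\le\eta$. Hahn–Banach in the weighted supremum norm now gives $\lambda$ with $\int(\beta+v_+/t)\,d|\lambda|\le\eta$. Both bounds follow.

**Step II: imitating point masses.** Put $v(s)=4\cos s+3$. For $a\in[-1,1]$, let $s_a\in[2\pi/3,\pi]$ solve $v(s_a)=a$. Define the periodic measures
$$\Pi_a=\sum_{l\in\mathbb Z}\big(\delta_{s_a+2\pi l}+\delta_{-s_a+2\pi l}\big),\qquad\nu=\Pi_t-\int\Pi_a\,d\lambda(a).$$
Since $\cos(ls_a)$ is a polynomial of degree $|l|$ in $a$, the Fourier coefficients of $\nu$ vanish for $|l|\le k$. The others have modulus at most $2\|\lambda\|$.

Multiply $\nu$ by the window
$$w(s)=e^{-(s-s_t)^2/2}\,\frac{\cos s_t-\cos s}{(s-s_t)\sin s_t}=\frac{e^{-(s-s_t)^2/2}}{\sin s_t}\int_0^1\sin\big(s_t+\omega(s-s_t)\big)\,d\omega.$$
It equals 1 at $s_t$ and vanishes at every other atom of $\Pi_t$. Also $|w(s)|\le2e^{-(s-s_t)^2/2}$. Thus $w\nu=\delta_{s_t}-\Lambda_0$, where $\Lambda_0=w\int\Pi_a\,d\lambda(a)$.

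A Gaussian integral gives $\|e^{-s^2/2+\mathrm i\omega s}*\mu_1\|_1=\sqrt{2\pi}\,e^{-\omega^2/4}$. Summing over the Fourier series of $\nu$ yields
$$\|(\delta_{s_t}-\Lambda_0)*\mu_1\|_1\le C\|\lambda\|e^{-k^2/4}.$$
Restricting $\Lambda_0$ to $|s-s_t|\le k$ preserves this bound, up to the constant.

Let $Q$ be uniform on $\{\pm s_t+2\pi l:1\le l\le K\}$, where $K=\lceil C_1/t\rceil$ and $C_1$ is fixed in Step IV. Average the corresponding reflections and translates of the restricted $\Lambda_0$. With $D=2\pi(K+k+1)$, this gives a signed measure $\Lambda$ on $\{v\le1\}\cap[-D,D]$ such that
$$\|(Q-\Lambda)*\mu_1\|_1\le C\|\lambda\|e^{-k^2/4},\qquad\|\Lambda\|\le C\|\lambda\|,\qquad\int v_+\,d|\Lambda|\le C\eta t.\tag{5}$$
In case (b), $\Lambda$ is supported on $\{v\le0\}$.

**Step III: two models.** Choose the parameters as follows.

- In case (a), take $\alpha=1/\Gamma$ and $k=\lfloor\log\Gamma/(4C_\eta t)\rfloor$. For large $\Gamma_0$, $\alpha\|\lambda\|\le\Gamma^{-1/2}$.
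- In case (b), take $\alpha=A^{-1/2}$ and $k=\lfloor\log A/(8\sqrt t)\rfloor$. Then $\alpha\|\lambda\|\le A^{-1/4}$.

In both cases, $\alpha\|\lambda\|$ is below any desired constant once $\Gamma_0$ is large and $\varepsilon_0$ is small.

Let $G_0$ be uniform on $\{v\le0\}\cap[-D,D]$, and write $\Lambda=\Lambda^+-\Lambda^-$. Define probability laws
$$G=\alpha(Q+\Lambda^-)+\gamma G_0,\qquad G'=\alpha\Lambda^++\gamma'G_0,$$
with normalizing constants $\gamma,\gamma'\ge\frac12$. Since $|\gamma-\gamma'|\le\alpha\|(Q-\Lambda)*\mu_1\|_1$, (5) gives
$$\|(G-G')*\mu_1\|_1\le e^{-k^2/4}.\tag{6}$$

Let a superscript $\pi$ denote translation by $\pi$. Model I has class signal laws $(G,G'^{\pi})$, and model II has $(G',G^\pi)$.

In case (b), both models are $(1,A)$-regular. A ball of radius $r\le1$ centered in $\operatorname{supp}G_0$ has mass at least $r/(4D)$. Every other support point is an atom of mass at least $\alpha/(2K)$. For $A\ge\varepsilon^{-3}$ and small $\varepsilon_0$, we have $4D\le A$ and $\alpha/(2K)\ge1/A$.

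**Step IV: no classifier suits both models.** The density of $N(0,1+\tau)$ modulo $2\pi$ has the form $\varrho(\cos x)$. By Jacobi's product formula, $\varrho$ is positive and strictly increasing.

Let $h_b$ predict class 2 exactly when $\cos x>b$. The class $\mathcal H=\{h_b:|b|\le\frac12\}$ has $V=1$. The error of $h_0$ at a class-1 signal $s$ equals its error at the class-2 signal $s+\pi$. Write this error as $U(v(s))$. Its derivative in $s$ is $\varrho(-\sin s)-\varrho(\sin s)$, which is negative on $(0,\pi)$. So $U$ is increasing. By compactness, $c\le U'\le C$ on $[0,1]$, uniformly in $\tau\in[0,1]$.

The worst-case class error of $h_0$ is at most $U(t)+C\eta t$ under $G$, and at most $U(0)+C\eta t$ under $G'$. In case (a), this follows from (5) by evaluating (1) at $U(t)$ and $U(0)$, respectively. In case (b), it follows from the supports.

Increasing $b$ lowers every class-1 error and raises every class-2 error, at rates between two positive absolute constants. Since $U(t)-U(0)\ge ct$, we can take $b$ to be a small constant multiple of $t$, and then $\eta$ small, so that $h_b$ has risk at most $U(t)-c_2t$ in model I. Here $c_2>0$ is absolute. The same bound holds for $h_{-b}$ in model II.

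Now consider an arbitrary classifier. The law $Q$ is an allowed test law for class 1 in model I, and $Q^\pi$ is one for class 2 in model II. Put
$$\bar q(x)=\tfrac12\big[\varrho(\cos(x-s_t))+\varrho(\cos(x+s_t))\big].$$
The density $Q*\mu_{1+\tau}$ is at most $\bar q/K$ everywhere, and it has mass at least $1-C/K$ on $[0,2\pi K]$. It is therefore within $C/K$ in $L^1$ of $K^{-1}\bar q\,\mathbf 1_{[0,2\pi K]}$. The same holds for $Q^\pi$ with $\bar q(\cdot-\pi)$.

Because $\cos s_t<0$ and $\varrho$ is increasing, $\bar q(x)\le\bar q(x-\pi)$ when $\cos x\ge0$, and the reverse holds otherwise. Thus $h_0$ is the Bayes rule between these two periodic densities, and its error is $U(t)$. Every classifier consequently has error at least $U(t)-C/K$ under $Q$ or under $Q^\pi$.

Choose $C_1$ so that $C/K\le c_2t/2$, and choose $C_0>2/c_2$. Then every classifier has excess risk greater than $\varepsilon$ in at least one of the models.

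**Step V: testing.** A learner that succeeds with probability $3/4$ in both models forces their sample laws to have total variation distance at least $\frac12$. By (6), that distance is at most $Ne^{-k^2/4}$. Hence $N\ge\frac12e^{k^2/4}$. The two choices of $k$ give (a) and (b). $\square$

## B Discussions and Limitations

The results are statistical. We make no claim about the cost of minimizing either risk, and we report no experiments. The loss is classification error, whereas Wang et al. (2023) state their minimax result for cross-entropy.

The noise must be independent of the signal and unchanged at test time. If it has a further unknown independent component, that component can be absorbed into $Z$. Algorithm 1 then estimates an upper bound on the worst-case risk.

We do not know whether the factor $1/\tau$ in Theorem 3.2 is necessary, or whether a dimension-free bound holds at $\tau=0$ for arbitrary mechanisms. Theorem 4.1(a) evaluates the learner and the benchmark at the same injection level. Theorems 3.4 and 4.1(b) differ in their powers of $n$ and $\log A$, and the lower bound does not cover fixed $A$ as $\varepsilon\to0$. Both lower bounds concern one training environment, so diverse additional environments may still reduce the sample size.
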